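\documentclass[pre,aps,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Prob}{{\rm Prob}}
\begin{document}
\title{The optimal time for perfect coordination in the minority game with one bit a day}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $2N+1$ identical agents in the minority game who use private random numbers, cannot communicate, and are told only which restaurant won each day. They wish to settle on fixed periodic timetables under which exactly $N$ agents win every day, and all win equally often. We construct a common strategy that reaches such a cyclic state, of period $2N+1$, in mean time $[1+o(1)](\ln N)^2/(2\ln 2\,\ln\ln N)$ for large $N$. The strategy of Rajpal and Dhar takes a time linear in $N$, and uses the full attendance record. We prove that our time is the least possible, including the constant. In fact, even a central authority that sees all the private random numbers must broadcast, to leading order, this many bits to set up such timetables. If the agents do not know $N$, the same time suffices with probability tending to one.
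\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game of Challet and Zhang~\cite{cz}, an odd number $2N+1$ of agents choose every day between two restaurants, and those in the less crowded one win. The only public information is which restaurant won, that is, one bit a day. Agents following simple adaptive rules can use this record to do better than random choice, and this self-organization has been studied in great detail~\cite{book}. To judge their performance, one needs to know what fully rational agents could achieve with the same information.

Rational agents were studied by Sasidevan and Dhar~\cite{sd} in the co-action minority game, where the full attendance is announced. Rajpal and Dhar~\cite{rd} argued that patient agents will aim for a cyclic state, in which each of them wins exactly $N$ times in any $2N+1$ consecutive days. They showed how to reach one in about $N/\ln 2$ days, by giving distinct identification numbers (IDs) to $N+1$ of the agents. They left open whether this can be done faster. They also recast the problem in terms of a central authority, and asked how few bits it must broadcast to distribute IDs.

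No method based on IDs can be very fast. For any distribution on $m$ labels, $m$ independent draws are distinct with probability at most $m!/m^m$. Hence about $m\log_2 e$ bits are needed, as is familiar from perfect hashing and from scheduling in random access~\cite{fk,ky}. Coin-weighing methods can separate the agents in $o(N)$ days when attendances are announced~\cite{pippenger}, but the time remains at least of order $N/\ln N$. However, IDs are only a means to the cyclic state. In this paper, we determine how many bits the cyclic state itself requires. With $n=2N+1$, the answer for large $n$ is, to leading order,
\begin{equation}
\tau(n)=\frac{(\ln n)^2}{2\ln 2\,\ln\ln n}.
\end{equation}
Here a cyclic state means a set of fixed periodic timetables that is exactly efficient and exactly fair. We show that identical agents who are told only the winning side can reach such a state in $[1+o(1)]\tau(n)$ days. With probability tending to one, they can do so without knowing $N$. Conversely, an authority that sees everybody's random numbers has to broadcast $[1-o(1)]\tau(n)$ bits. Thus, for this task, the one bit supplied by the original game is asymptotically as useful as any public bit could be. Since the attendance determines the winner, our strategy also applies in the setting of Ref.~\cite{rd}.

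The form of $\tau(n)$ can be understood as follows. Our cycle uses about $2\ln n/\ln\ln n$ different timetables. The numbers of agents following them are spread evenly, on a logarithmic scale, between $1$ and $n$. A randomly formed group of mean size $a$ fluctuates by about $\sqrt a$, so that fixing its size costs $\frac12\log_2 a$ bits. The average cost of a group is then $\frac14\log_2 n$, and the total is $\tau(n)$.

The use of past play to break the symmetry between players was studied by Crawford and Haller~\cite{ch}, and for turn-taking in Refs.~\cite{kpr,cf}. Renault, Scarlatti and Scarsini~\cite{rss} proved a folk theorem for the one-bit minority game, with players who may be given different roles in advance. With attendances announced, a single efficient split can be found in a time of order $\ln\ln N$~\cite{dsc}. The length of a broadcast needed to coordinate a population was studied, for other allocation problems, by Cummings \emph{et al.}~\cite{cummings}. On the technical side, it is known from the work of H{\aa}stad~\cite{hastad} and of Alon and V\~u~\cite{av} that $k$ linear equations with coefficients $0,1$ can force a ratio $k^{k/2-o(k)}$ between two unknowns, and that Hadamard's inequality allows no more. We use this phenomenon, through a direct construction suited to timetables. The method by which the agents adjust their groups combines the square-root reduction of errors used in Ref.~\cite{dsc} with the iterative refinement of numerical linear algebra~\cite{wilkinson}.

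In Section~\ref{sec:model}, we give the definitions and state the results. Section~\ref{sec:cycle} constructs a cyclic state with few timetables, and Section~\ref{sec:strategy} describes how the agents reach it. In Section~\ref{sec:time}, we calculate the time taken, and show how the agents can check the outcome. Section~\ref{sec:lower} proves the matching lower bound, and Section~\ref{sec:summary} contains some concluding remarks.

\section{Definition of the Model}
\label{sec:model}

Each of $n=2N+1$ agents chooses restaurant A or B every day. Those in the restaurant with at most $N$ people receive a payoff $1$, and the others receive $0$. The winning restaurant is then announced. Each agent has a private supply of random numbers, which we call her \emph{seed}. The seeds are independent and identically distributed. All agents use the same strategy, which specifies an agent's choice as a function of her seed and the public record.

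At a time $T$ determined by the record, the strategy stops, and every agent adopts a \emph{timetable}. This is a sequence $(f_1,\ldots,f_P)\in\{\pm1\}^P$, with $+1$ standing for A, which she repeats from then on. Her timetable depends on her seed and on the record up to day $T$. The period $P$ depends only on this record. We say that the timetables form a \emph{perfect cycle} if exactly $N$ agents win every day, and all agents win equally often in a period. For $P=n$, each agent then wins $N$ times in any $n$ consecutive days, as required in Ref.~\cite{rd}.

We also consider \emph{broadcast schemes}. Here an authority sees all the seeds, and announces a finite binary string. This determines the period, and each agent chooses her timetable by a common rule from the string and her own seed. Every strategy gives a broadcast scheme with a message of $T$ bits, since the authority can simulate the game and announce the list of winning sides.

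All asymptotic statements refer to $n\to\infty$. We write $\ell=\ln n$, and use $\tO(x)$ for a quantity whose modulus is at most $x$ times a fixed power of $\ell$.

\begin{theorem}
\label{th:upper}
Suppose that only the winning side is announced.

(a) There is a strategy, independent of $N$, which with probability $1-o(1)$ stops within $[1+o(1)]\tau(n)$ days, having determined $N$ and produced a perfect cycle of period $n$.

(b) If $N$ is known and large enough, there is a strategy which stops with probability one, always in a perfect cycle of period $n$, and whose mean time is at most $[1+o(1)]\tau(n)$. With a punishment rule that is never triggered when all conform, no single agent can raise her long-time average payoff by deviating.
\end{theorem}

\begin{theorem}
\label{th:lower}
Fix $0<\epsilon<1$. In any broadcast scheme, the probability that the message has at most $(1-\epsilon)\tau(n)$ bits and the timetables form a perfect cycle is at most $2^{-[\epsilon-o(1)]\tau(n)}$. This holds uniformly over all schemes and all periods, even if $N$ is known.
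\end{theorem}

In particular, the least mean time in which a perfect cycle can be reached is $[1+o(1)]\tau(n)$.

\section{A Cyclic State with Few Timetables}
\label{sec:cycle}

Suppose that the agents are divided into a left half $L$ and a right half $R$, of $N$ agents each, and one more agent, called the pivot. We identify a set of agents with its indicator function, so that sets may be added and subtracted. Put
\begin{equation}
\xi(I)=|I\cap L|-|I\cap R|,
\end{equation}
and call $I$ \emph{neutral} if $\xi(I)=0$. We shall place all but at most $20$ agents in disjoint groups, each lying in one half. The members of a group will share a timetable.

\subsection{The groups}

Let $\lambda\ge2$ be a power of $2$, and put
\begin{equation}
p=4\lambda-1,\qquad G=\lambda^{p-1}.
\end{equation}
There are subsets $D_0,\ldots,D_{p-1}$ of $\{1,\ldots,p\}$ such that $|D_i|=2\lambda$, $|D_i\cap D_j|=\lambda$ for $i\ne j$, and every point lies in $2\lambda$ of them. To see this, label both points and subsets by the nonzero binary vectors of length $\log_2(4\lambda)$, and put a point in a subset when the scalar product of their labels is odd.

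Given a left group $X_1$ of size $x_1$, a \emph{block} with input $X_1$ consists of $2p$ new groups: $X_2,\ldots,X_p$ and $Z$ on the left, and $Y_1,\ldots,Y_p$ on the right. Their prescribed sizes are
\begin{equation}
x_i=\lambda^{i-1}x_1,\qquad y_t=\sum_{1\le i<p:\ t\in D_i}x_i,\qquad z=\sum_{t\in D_0}y_t=\lambda\sum_{i=1}^{p-1}x_i .
\label{eq:sizes}
\end{equation}
These all lie between $x_1$ and $2Gx_1$, and $x_p=Gx_1$. The new groups contain $2z$ agents on each side. We associate with the block the $2p$ \emph{test sets}
\begin{equation}
I_t=Y_t+\sum_{1\le i<p:\ t\in D_i}X_i,\qquad J_0=Z+\sum_{t\in D_0}Y_t,\qquad J_i=X_{i+1}+Z+\sum_{t\in D_i}Y_t,
\label{eq:tests}
\end{equation}
where $1\le t\le p$ and $1\le i<p$. Each is a union of at most $p$ groups. The intersection numbers of the $D_i$ give the identity
\begin{equation}
X_{i+1}-\lambda X_i=J_i-J_0-\sum_{t\in D_i\setminus D_0}I_t+\sum_{t\in D_0\setminus D_i}I_t .
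\label{eq:identity}
\end{equation}
When the sizes are as prescribed, $I_t$ and $J_0$ are neutral by Eq.~(\ref{eq:sizes}), and then so are the $J_i$ by Eq.~(\ref{eq:identity}).

The right side of Eq.~(\ref{eq:identity}) has $2\lambda+2\le 6\lambda-6$ terms. By induction, $X_i-\lambda^{i-1}X_1$ is a signed sum of at most $6\lambda^{i-1}-6$ test sets, with repetitions allowed. We can then solve for $Y_t$ using $I_t$, and for $Z$ using $J_0$. Thus every new group $C$, of prescribed size $\gamma x_1$, satisfies
\begin{equation}
C=\pm\gamma X_1+(\text{a signed sum of at most $6\gamma-5$ test sets}).
\label{eq:solve}
\end{equation}
The sign is $+$ for left groups and $-$ for right groups, and $6\gamma-6$ terms suffice for the $X_i$. Note that Eq.~(\ref{eq:solve}) is an identity between indicator functions, valid whatever the actual sizes are.

A \emph{ladder} starts with a left group of $7$ agents, called the root, and has $b$ blocks. The root is the input of the first block, and the group $X_p$ of each block is the input of the next. The groups of type $X$, including the root, have sizes $7\lambda^i$ for $0\le i\le m=b(p-1)$. If the ladder has $W$ agents on the right, it has $W+7$ on the left. We assume $W+7\le N$, and write
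\begin{equation}
N'=N-W-7=7d+\rho,\qquad 0\le\rho<7 .
\label{eq:rest}
\end{equation}

We now put $7d$ more agents of each half into groups, called \emph{fillers}. Write $d=\sum_{i=0}^m d_i\lambda^i$, with $0\le d_i<\lambda$ for $i<m$, and expand each $d_i$ in binary. We go through the binary places, from the highest one in which some $d_i$ has a $1$ down to the lowest. At each place, let $F$ be the union of the $X$-groups of sizes $7\lambda^i$ for which $d_i$ has a $1$ there, and let $S$ be the union of the left fillers formed so far. Form a right filler $Q$ with $|Q|=|S|+|F|$, and then a left filler $Q'$ with $|Q'|=|Q|$. This replaces $|S|$ by $2|S|+|F|$, so that finally $|S|=7d$.

There remain $\rho$ agents on the left, $\rho+7$ on the right, and the pivot. We call these $K=2\rho+8$ agents the \emph{singles}.

\subsection{The timetables}

Call a union of groups \emph{admissible} if it is neutral, or is the root. Let $\|C\|$ be the least number of terms needed to write $C$ as a signed sum of admissible sets. We claim that the union $\Lambda$ of all left groups satisfies
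\begin{equation}
\|\Lambda\|\le|\Lambda|\le N .
\label{eq:cost}
\end{equation}
The root has $\|X\|\le|X|-6$. By Eq.~(\ref{eq:solve}), this inequality passes from the input of a block to all its $X$-groups, and gives $\|Z\|\le|Z|$ as well. For the fillers, the new union $S'=S+Q'$ can be written as
\begin{equation}
S'=2S+F+(Q'+Q)-(Q+S+F),
\end{equation}
where both brackets are neutral. Hence $\|S'\|\le2\|S\|+\|F\|+2$. At the first step $S$ is empty and $F$ is not, so $\|S'\|\le|S'|-2$. The recursion preserves this inequality at later steps. Adding these bounds proves Eq.~(\ref{eq:cost}).

Consider now functions on the grouped agents. Let $\mathbf 1$ be the constant function, and let $\chi$ equal $+1$ on the left and $-1$ on the right. The values of $\chi$ add up to $7$. For admissible $I$, the function $\chi\cdot(2I-\mathbf 1)$ takes values $\pm1$, which add up to $2\xi(I)-7=\pm7$. Write $\Lambda=\sum_{k=1}^w\eta_kI^{(k)}$, with $\eta_k=\pm1$, admissible $I^{(k)}$, and $w\le N$. Then
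\begin{equation}
\mathbf 1=\chi\cdot(2\Lambda-\mathbf 1)=\sum_{k=1}^w\eta_k\,\chi\cdot(2I^{(k)}-\mathbf 1)+\Big(\sum_{k=1}^w\eta_k-1\Big)\chi .
\end{equation}
This expresses $\mathbf 1$ as a sum of $w+|\sum_k\eta_k-1|$ functions with values $\pm1$. Their number is odd, and at most $2N+1$. Adding pairs $\chi,-\chi$, we obtain exactly $n$ functions, and we use them as the choices of the grouped agents on the $n$ days of the period. Each grouped agent then goes to A exactly $N+1$ times.

On each day, the grouped agents have an excess of $\pm7$ in A. We send $(K+1\mp7)/2$ singles to A, which is an integer between $0$ and $K$. This makes the attendance at A exactly $N+1$. There are $n(N+1)$ visits to A in a period, of which the singles therefore make $K(N+1)$. We allot these visits to the singles in cyclic order, so that each makes $N+1$ of them.

We have obtained a perfect cycle of period $n$. Restaurant B wins every day, and every timetable contains B exactly $N$ times. Fixing the arbitrary choices by any definite rule, the timetables depend only on $N$, $\lambda$ and $b$.

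\section{A Strategy to Reach the Cyclic State with One Bit a Day}
\label{sec:strategy}

The agents now have to form these groups. We describe a strategy for this in three stages, without using the value of $N$. All sets of agents below are defined by public rules, in such a way that each agent knows whether she belongs to them. Agents remember their membership of earlier sets.

\subsection{First stage: a balance, weights and rulers}

The agents first estimate their number. On day $k=1,2,\ldots$, each goes to A with probability $\frac12+2^{-k}$. If A wins for the first time on day $k$, they put $M=4^k$. By Hoeffding's inequality, A wins on day $k$ with probability at most $\exp(-2n4^{-k})$. By the central limit theorem, this probability is bounded away from zero when $4^k\ge n$. So, with probability $1-o(1)$, we have $n/\ell\le M\le n\ell$, and $O(\ell)$ days have been used. We assume this from now on.

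Let $\lambda$ be the largest power of $2$ not exceeding $\ln M/(\ln\ln M)^4$, and let $b=\lfloor\log_GM\rfloor-3$. Then
\begin{equation}
\ln\lambda\sim\ln\ell,\qquad p=\Theta\Big(\frac{\ell}{(\ln\ell)^4}\Big),\qquad \ln G=\Theta\Big(\frac{\ell}{(\ln\ell)^3}\Big),\qquad b\sim\frac{\ell}{\ln G}.
\label{eq:parameters}
\end{equation}
In particular, $G=n^{o(1)}$, but $G$ exceeds every fixed power of $\ell$. For large $n$, the whole ladder has at most $n/G^2$ agents. Also $d_m\le n/G^b\le G^5$, so that there are $O(\ln G)$ fillers. The number of groups is $2pb+O(\ln G)\sim2\ell/\ln\ell$.

Next, each agent draws a uniform label in $[0,1]$. If those with labels at most $\theta$ go to A, the outcome tells whether the median label is at most $\theta$. In $3\log_2M$ days, bisection confines the median to an interval of length $M^{-3}$. With probability $1-o(1)$, no two labels are this close. The agent in the interval is the pivot, and those below and above it form $L$ and $R$.

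The game now works as a balance. Given a set $I\subseteq L\cup R$, send $I\cap L$, $R\setminus I$ and the pivot to A, and the others to B. The attendance at A is $N+1+\xi(I)$, and so one day decides whether $\xi(I)\ge0$. Exchanging the roles of $L$ and $R$ decides whether $\xi(I)\le0$.

This allows the following operation, which we call \emph{matching}. Let $V$ and $F$ lie in opposite halves, with $1\le|F|\le|V|\le H$ for a known $H$. The members of $V$ draw fresh labels, and bisection is used to locate the least $\theta$ for which at least $|F|$ of these are at most $\theta$. After $\lceil3\log_2H\rceil$ days, the upper end of the remaining interval selects exactly $|F|$ members of $V$, unless two labels are within $H^{-3}$. This has probability at most $1/H$. In the same way one can select a single member of $V$, since the balance tells whether a subset of $V$ is empty. Unless stated otherwise we take $H=M^2$, and a matching takes $O(\ell)$ days.

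Each agent of $L\cup R$ now draws a new uniform label, which she keeps. Let $\#\Delta$ be the number of agents of a given half whose labels lie in an interval $\Delta$. With probability $1-o(1)$, both halves satisfy
\begin{equation}
\big|\#\Delta-N|\Delta|\big|\le\ell^2\sqrt{N|\Delta|+1}\qquad\text{for all intervals }\Delta\subseteq[0,1].
\label{eq:regular}
\end{equation}
This follows from Bernstein's inequality and a union bound over intervals whose end points are multiples of $1/N$, by approximating any other interval from inside and outside. We assume Eq.~(\ref{eq:regular}) below. Since it holds for all intervals at once, it applies to intervals chosen in the course of play.

Divide $[0,1]$ into $G$ equal \emph{slots}. Each holds about $N/G$ agents of each half, many more than the ladder needs. Every ladder group is allotted its own slot. In each half, one further slot serves as a \emph{ruler}. From another, the agents select disjoint sets of sizes $1,1,2,4,\ldots$, continuing until the size exceeds $G^{12}$. We call these \emph{weights}. After the first two, each weight is matched to the union of the smaller weights in the other half. This takes $O(\ell\ln G)$ days.

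By matching to a union of weights, the agents can select any prescribed number of agents up to $G^{12}$. Also, if $I$ is disjoint from the weights used and $|\xi(I)|\le G^{12}$, they can find $\xi(I)$ exactly in $O(\ln G)$ days, by adjoining weights to $I$ in a binary search.

\subsection{Second stage: building the ladder}

The root and the first $11$ blocks have groups of size at most $14G^{11}$. They are selected directly with the weights, in $O(p\ell)$ days.

Consider a later block, whose input $X_1$ has already been formed with exactly its prescribed size $x\ge G^{11}$. The test sets do not let us form the new groups one at a time, because the $Y_t$ depend on the $X_i$, which in turn depend on the $Y_t$. The agents instead form all the groups approximately, and then correct them together.

\emph{Calibration.} By bisection to a resolution $M^{-2}$, they locate the shortest initial segment of the right ruler that has at least as many agents as $X_1$. This takes $O(\ell)$ days. By Eq.~(\ref{eq:regular}), the segment found contains $x+\tO(1)$ agents, and its length $\theta$ satisfies $N\theta=x+\tO(\sqrt x)$. Thus the public number $\hat N=x/\theta$ equals $N[1+\tO(x^{-1/2})]$. Using Eq.~(\ref{eq:regular}) again, in either half,
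\begin{equation}
\#\Delta=\hat N|\Delta|+\tO\big(\sqrt E+E/\sqrt x\big)
\label{eq:ruler}
\end{equation}
whenever $E\ge1$ and one of $\#\Delta$, $\hat N|\Delta|$ is $\tO(E)$. For $E\le x$, the error is $\tO(\sqrt E)$.

\emph{First guess.} A new group of prescribed size $a\le2Gx$ is taken to consist of the agents of the appropriate half in the initial segment of its slot of length $a/\hat N$. By Eq.~(\ref{eq:ruler}), its size is in error by $\tO(G\sqrt x)$. This is at most $E_0=G^2\sqrt x$, and we note that $E_0\le x/G^3$.

\emph{Refinement.} Suppose that all errors in the sizes are at most $E$, where $G^5\le E\le E_0$. Every test set $I$ then has $|\xi(I)|\le pE$. Adjoin to $I$ an initial segment of length $|\theta|$ of a ruler, using the left ruler if $\theta>0$ and the right one if $\theta<0$. The value of $\xi$ on the union is nondecreasing in $\theta$. For $|\theta|\le2pE/\hat N$, it equals
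\begin{equation}
\xi(I)+\hat N\theta+\tO(\sqrt E),
\end{equation}
and so it changes sign in this range. The agents locate the change of sign by bisection, stopping at a resolution $\sqrt E/\hat N$. This takes $\frac12\log_2E+O(\ln p)$ days, and gives $\xi(I)$ to within $\tO(\sqrt E)$.

They do this for all $2p$ test sets. Applying $\xi$ to Eq.~(\ref{eq:solve}) expresses the error in the size of each group as a signed sum of at most $12G$ of the numbers $\xi(I)$. Each error is therefore known to within $\tO(G\sqrt E)$. As $E\ge G^5$, the estimate has modulus at most $2E$. The end of each segment is now moved by the estimated error divided by $\hat N$, in the direction that cancels it. The move is small compared with the segment, which stays inside its slot. By Eq.~(\ref{eq:ruler}), the new errors are $\tO(G\sqrt E)$, and hence at most $G^2\sqrt E$.

The agents repeat this with the bounds $E_{k+1}=G^2\sqrt{E_k}$, which satisfy
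\begin{equation}
\log_2E_k\le2^{-k-1}\log_2x+4\log_2G .
\label{eq:errors}
\end{equation}
After $O(\ln\ell)$ rounds, $E_k<G^5$, and the refinement ends.

\emph{Exact correction.} All test sets now have $|\xi|\le G^6$, and are weighed exactly. Equation~(\ref{eq:solve}) then gives the errors exactly. Surplus members of a group are selected from the interval of length $G^6/\hat N$ just before the end of its segment, and are dropped. Missing members are selected from the interval of the same length just after the end. These intervals contain between $G^5$ and $2G^6$ agents, so we can match to the weights with $H=2G^6$. The whole step takes $O(p\ln G)$ days, and completes the block.

\subsection{Third stage: counting the agents}

To form the right fillers, the agents need the number $N'$ of Eq.~(\ref{eq:rest}). They know $W$. The last calibration used $x=7G^{b-1}=n^{1-o(1)}$, and so it gives $N'$ with an error at most $M^{2/3}\le x$.

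Suppose that they have an estimate $N''$ of $N'$, with error at most $E\le M^{2/3}$. By matching, they form trial fillers for the value $d=\lfloor(N''-E)/7\rfloor$, out of all the agents who are not in the ladder. There are enough agents, since $7d\le N'$, and this takes $O(\ell\ln G)$ days. On the right, $N'+7-7d\le2E+14$ agents are left over. They are compared with the left ruler, by the same bisection as in the calibration. It does not matter that members of this ruler may also belong to fillers, since only the ruler and the leftover set enter the comparison. By Eq.~(\ref{eq:ruler}), this gives a new estimate of $N'$, with error at most $G\sqrt E$. The trial fillers are then dissolved.

After $O(\ln\ell)$ rounds, $E<G^3$. In one more round, the leftover set is weighed exactly against the left weights. This determines $N'$, and hence $N$. The agents form the final fillers, and select the singles one at a time. Everybody now knows her timetable in the cycle of Section~\ref{sec:cycle}.

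\section{Expected Time Taken by the Strategy}
\label{sec:time}

The strategy uses $O(\ell)$ matchings, each of which fails with probability at most $G^{-6}$ if the earlier steps were correct. So, with probability $1-o(1)$, all the steps work as described.

By Eq.~(\ref{eq:errors}), the time spent on one test set, over all rounds of refinement, is
\begin{equation}
\sum_k\Big[\frac12\log_2E_k+O(\ln p)\Big]\le\frac12\log_2x+O(\ln G\,\ln\ell).
\end{equation}
Block number $\beta$ has $2p$ test sets, and $x=7G^{\beta-1}$. Summing over the blocks, and including all the other steps, we get
\begin{equation}
T\le p\sum_{\beta=1}^{b}(\beta-1)\log_2G+O\big(pb\ln G\,\ln\ell+p\ell+b\ell+\ell\ln G\,\ln\ell\big).
\end{equation}
By Eq.~(\ref{eq:parameters}), the error term is $O(\ell^2/(\ln\ell)^2)$. Since $\ln G=(p-1)\ln\lambda$, the main term is asymptotic to
\begin{equation}
\frac{p\,b^2\ln G}{2\ln2}\sim\frac{\ell^2}{2\ln2\,\ln\lambda}\sim\tau(n).
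\end{equation}
This proves Theorem~\ref{th:upper}(a).

When $N$ is known, the agents can make sure of the result. They take $M=n$, so that the list of timetables is fixed in advance. Let there be $k=O(\ell)$ roles, one for each group and each single. At the end of an attempt, every agent takes exactly one role, choosing the first on the list if errors have left her with none or several. Let $a\in\mathbb Z^k$ give the actual numbers of agents in these roles, and let $\phi_s\in\{\pm1\}^k$ give their choices on day $s$. Whether or not $a$ is correct, we have $\sum_{s=1}^n\phi_s=\mathbf 1$ and $\mathbf 1\cdot a=n$.

Choose a set $\mathcal D$ of at most $k+1$ days whose vectors affinely span all the $\phi_s$. By Carath\'eodory's theorem, the average of the remaining vectors is a convex combination of at most $k+1$ of them. Hence there is a set $\mathcal D'\supseteq\mathcal D$ of at most $2k+2$ days, with weights $w_s>0$, such that
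\begin{equation}
\sum_{s\in\mathcal D'}w_s=n,\qquad\sum_{s\in\mathcal D'}w_s\phi_s=\mathbf 1 .
\end{equation}
The agents play these days as a trial. If B wins on all of them, then $\phi_s\cdot a\ge1$ on $\mathcal D'$. Since $\sum_{\mathcal D'} w_s\,\phi_s\cdot a=n$, equality holds throughout $\mathcal D'$. By the choice of $\mathcal D$, it then holds on all $n$ days. So B has exactly $N$ agents every day, and as each timetable contains B exactly $N$ times, the cycle is perfect. A correct attempt always passes this trial.

An attempt is abandoned if it overruns the time bound of part (a), reaches an undefined instruction, or fails the trial. After the $j$th failure, the agents choose uniformly at random for $j$ days, and then start afresh. Attempts fail independently, with probability $o(1)$. The mean time is thus at most $[1+o(1)]\tau(n)$.

Finally, we add a punishment of the kind usual in folk theorems (compare Ref.~\cite{rss}): if A ever wins during the cycle, all agents choose uniformly at random for ever. Consider one agent who deviates. On a day when the others choose at random, she wins with probability
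\begin{equation}
\frac12\Big[1-\binom{2N}{N}4^{-N}\Big]\le\frac12\Big[1-\frac1n\Big]=\frac Nn ,
\end{equation}
whatever she does. If infinitely many attempts fail, or the punishment is triggered, such days have density one. By the strong law for martingales, her long-time average is then almost surely at most $N/n$. Otherwise, from some day on, B always wins and the other $2N$ agents follow timetables from the list. Each of them gains $N/n$ per day, which leaves her at most $N-2N^2/n=N/n$. This is what she gets by conforming, and Theorem~\ref{th:upper}(b) is proved.

\section{Optimality of the Strategy}
\label{sec:lower}

Suppose that $n$ timetables are drawn independently from one distribution on $\Omega=\{\pm1\}^P$. Let $\pi_n$ be the supremum, over all $P$ and all distributions, of the probability that they form a perfect cycle. We shall show that
\begin{equation}
\pi_n\le2^{-[1-o(1)]\tau(n)} .
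\label{eq:luck}
\end{equation}
This implies Theorem~\ref{th:lower}. Indeed, for any fixed string, the timetables that the agents would adopt on hearing it are independent and identically distributed. There are fewer than $2^{t+1}$ strings of length at most $t$. So the probability that any one of them produces a perfect cycle is at most $2^{t+1}\pi_n$.

Fix a distribution, and let $\mu$ be $n$ times this distribution. We refer to $\mu$ as \emph{mass}. It is convenient to let the numbers of agents with the different timetables $\omega$ be independent Poisson variables of means $\mu(\omega)$. Let $\mathcal S$ be the event that there are exactly $n$ agents, and that they form a perfect cycle. The total equals $n$ with probability at least $1/(e\sqrt n)$, and conditioning on this restores the original problem. It is therefore enough to bound $\Prob(\mathcal S)$.

We regard the choice $f_s$ on day $s$ as a function on $\Omega$. Select days $s_1,s_2,\ldots$ as follows. Let $V_j$ be the real linear span of $f_{s_1},\ldots,f_{s_j}$, with $V_0=\{0\}$. Put
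\begin{equation}
h_{j+1}=\max_s\ \min_{g\in V_j}\ \mu\{f_s\ne g\},
\label{eq:greedy}
\end{equation}
and let $s_{j+1}$ attain the maximum. Then $n=h_1\ge h_2\ge\cdots$. Fix $0<\delta<1/2$, and define
\begin{equation}
r=\Big\lfloor\frac{2(1-2\delta)\ell}{\ln\ell}\Big\rfloor,\qquad H_j=n^{1-\delta}\ell^{-j/2}.
\end{equation}
For large $n$, we have $r\le\ell$, $2^r=n^{o(1)}$, and $H_j\ge n^\delta$ for $j\le r$. There are two cases, according to whether or not $h_j\ge H_j$ for all $j\le r$.

\subsection{Many independent days}

Suppose that $h_j\ge H_j$ for all $j\le r$. Divide $\Omega$ into cells according to the vector $v=(f_{s_1},\ldots,f_{s_r})$. For each $j\le r$, the vectors of the cells with mass at least $2^{-r}h_j$ span a space of dimension at least $j$. Otherwise, a nontrivial linear relation among $f_{s_1},\ldots,f_{s_j}$ would hold on all these cells. Some $f_{s_i}$ with $i\le j$ would then agree with an element of $V_{i-1}$ outside a set of mass less than $h_j\le h_i$, contrary to Eq.~(\ref{eq:greedy}).

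We can therefore choose cells with linearly independent vectors $v_1,\ldots,v_r$, the $j$th having mass at least $2^{-r}H_j$. Condition on the numbers of agents in all other cells. On $\mathcal S$, the sum of $v$ over all agents lies in $\{\pm1\}^r$. Each of these $2^r$ values allows at most one set of occupation numbers for the chosen cells. A Poisson variable of mean $u$ takes any given value with probability at most $u^{-1/2}$. Hence
\begin{equation}
\Prob(\mathcal S)\le2^r\prod_{j=1}^r\Big(\frac{2^r}{H_j}\Big)^{1/2}
=\exp\Big[-\frac{(1-\delta)r\ell}{2}+\frac{r(r+1)}{8}\ln\ell+O(r^2)\Big]
=2^{-[1-2\delta-o(1)]\tau(n)} .
\label{eq:case1}
\end{equation}

\subsection{Few independent days}

In the remaining case, $h_{j+1}<H_{j+1}<H_j$ for some $j$ with $1\le j<r$. Fix this $j$. We show that a perfect cycle is then even less likely:
\begin{equation}
\Prob(\mathcal S)\le\exp(-c\,n^{\delta/4}),
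\label{eq:case2}
\end{equation}
for large $n$, with an absolute constant $c>0$.

Now divide $\Omega$ into cells according to $v=(f_{s_1},\ldots,f_{s_j})$. Call a cell \emph{heavy} if its mass $\mu_v$ is at least $H=n^{\delta/2}H_j$, and \emph{light} otherwise. For every day $s$, there is a linear form $g_s$ on $\mathbb R^j$ such that the set $\mathcal E_s=\{f_s\ne g_s(v)\}$ has mass less than $H_j$. We call the timetables in $\mathcal E_s$ \emph{exceptional} on day $s$. A heavy cell is not contained in $\mathcal E_s$. Thus $g_s(v)=\pm1$ for every heavy cell, and $f_s-g_s(v)=\pm2$ on its exceptional part.

Choose days $t_1,t_2,\ldots$ successively, so that the set $U_i$ of timetables in $\mathcal E_{t_i}$ which lie in heavy cells, and not in $U_1\cup\cdots\cup U_{i-1}$, has mass greater than $1/20$. Stop when $q=\lceil n^{\delta/4}\rceil$ days have been chosen, or when there is no such day.

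Suppose first that $q$ days are chosen. We show that efficiency is then unlikely. Fix the value $\sigma\in\{\pm1\}^j$ of the sum of $v$ over all agents. By linearity, $\mathcal S$ requires
\begin{equation}
\sum_{\rm agents}[f_{t_i}-g_{t_i}(v)]=\pm1-g_{t_i}(\sigma),\qquad i=1,\ldots,q .
\label{eq:conditions}
\end{equation}
Reveal the agents in the light cells, and then those in $U_1,U_2,\ldots$, in this order. The $i$th sum is determined once $U_i$ has been revealed. The contribution of $U_i$ to it is independent of what was revealed before. It is twice the difference of two independent Poisson variables, one of which has mean greater than $1/40$. Such a variable lies in a given two-element set with probability at most $1-c'$, for an absolute constant $c'>0$. So Eq.~(\ref{eq:conditions}) holds for all $i$ with probability at most $(1-c')^q$. Summing over $\sigma$ gives Eq.~(\ref{eq:case2}).

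Suppose next that the process stops earlier. We show that efficiency then conflicts with fairness, outside a very unlikely event. The set $U=\bigcup_iU_i$ has mass at most $qH_j\le H/2$. For a heavy cell $v$, let $C_v$ be its part outside $U$, so that $\mu(C_v)\ge\mu_v/2$. Let $e(\omega)$ be the fraction of days on which $\omega$ is exceptional, and let $\bar e_v$ be its mean over $C_v$ with respect to $\mu$. Every $\mathcal E_s$ meets $\bigcup_vC_v$ in mass at most $1/20$. Averaging over the days,
\begin{equation}
\sum_{v\ \rm heavy}\mu(C_v)\,\bar e_v\le\frac1{20}.
\label{eq:rare}
\end{equation}
Let $a_v$ be the number of agents in cell $v$. Except with probability at most $2^{j+1}e^{-H/4}$, the following both hold:
\begin{itemize}
\item[(i)] every cell has $a_v\le2\max(\mu_v,H)$;
\item[(ii)] every heavy cell contains an agent whose timetable $\omega_v$ has $e(\omega_v)\le2\bar e_v$.
\end{itemize}
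Here (i) is the Chernoff bound. For (ii), Markov's inequality shows that the suitable timetables in $C_v$ have mass at least $\mu(C_v)/2\ge H/4$. Since $H\ge n^\delta$, Eq.~(\ref{eq:case2}) will follow if we show that (i), (ii) and $\mathcal S$ cannot all hold.

Assume that they do. There are at most $2^{j+1}H=o(n)$ agents in light cells. From now on, sums over $v$ run over heavy cells. Efficiency implies that every coordinate of $y=\sum_va_vv$ has modulus at most $2^{j+2}H$. The vector $(a_v)$ lies in the polyhedron $\{u\ge0:\sum_vu_vv=y\}$. By the Minkowski--Weyl theorem, it is the sum of a convex combination $(u_v)$ of the vertices and a vector $(\alpha_v)$ satisfying
\begin{equation}
\alpha_v\ge0,\qquad\sum_v\alpha_vv=0 .
\label{eq:cancel}
\end{equation}
The nonzero coordinates of a vertex correspond to linearly independent vectors $v$, so there are at most $j$ of them. In Cramer's rule for these coordinates, the denominator is a nonzero integer, and by Hadamard's inequality the numerator is at most $j^{j/2}2^{j+2}H$. Since $j\le\ell$, we find
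\begin{equation}
\sum_vu_v\le j\,\ell^{j/2}\,2^{j+2}H=j\,2^{j+2}n^{1-\delta/2}=o(n).
\end{equation}
Hence $\sum_v\alpha_v=[1-o(1)]n$. Also $\alpha_v\le a_v\le2\mu_v\le4\mu(C_v)$.

Apart from exceptions, the population with weights $\alpha_v$ is evenly divided on every day, and so wins half the time. This is more than its share. To make this precise, let $\sigma_s=\pm1$ be the sum of $f_s$ over all agents, and let $\langle\cdot\rangle$ denote the average over the period. An agent loses on day $s$ exactly when $\sigma_sf_s=1$. In a perfect cycle, every agent therefore has $\langle\sigma_sf_s\rangle=1/n$. We apply this to the agents in (ii). By Eq.~(\ref{eq:cancel}), $\sum_v\alpha_vg_s(v)=0$ for every $s$, and so
\begin{equation}
\frac1n\sum_v\alpha_v=\Big\langle\sigma_s\sum_v\alpha_v\,[f_s(\omega_v)-g_s(v)]\Big\rangle
\le2\sum_v\alpha_v\,e(\omega_v)\le16\sum_v\mu(C_v)\,\bar e_v\le\frac45 ,
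\end{equation}
where the last step is Eq.~(\ref{eq:rare}). The left side tends to $1$, which is the required contradiction.

Equations~(\ref{eq:case1}) and (\ref{eq:case2}) are uniform in the period and the distribution, and $\delta$ is arbitrarily small. This proves Eq.~(\ref{eq:luck}), and with it Theorem~\ref{th:lower}.

\section{Summary and Concluding Remarks}
\label{sec:summary}

We have shown that identical agents who learn only the winning side can settle into a perfect cycle in mean time $[1+o(1)](\ln N)^2/(2\ln2\,\ln\ln N)$, and that no broadcast of asymptotically fewer bits can set one up. Most of this time is the price of exact fairness. An efficient division between the restaurants is already found, with high probability, in the first $O(\ln N)$ days.

Theorem~\ref{th:upper}, together with the counting of strings in Section~\ref{sec:lower}, shows that Eq.~(\ref{eq:luck}) is sharp. Thus the best chance of perfect coordination with no public information at all is $\pi_n=2^{-[1+o(1)]\tau(n)}$. We also note that a source of common random numbers, independent of the seeds, does not affect Theorem~\ref{th:lower}, since we may condition on it.

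The results are asymptotic, and our estimates of the correction terms decay slowly, so they make no claim about moderate $N$. As in Ref.~\cite{rd}, all agents are assumed to adopt the same strategy. We have proved stability against a single deviating agent, and have not considered coalitions. The particular cycle of Ref.~\cite{rd} has further virtues, which we do not claim for ours: very few agents change restaurant each day, and wins are evenly spaced. The lower bound concerns fixed timetables that are exactly fair and efficient. It does not cover agents who tolerate some waste, or who go on adapting to the record indefinitely.

The construction of Section~\ref{sec:cycle} uses the symmetry between the two restaurants, through the freedom to reverse the choices of all the groups on a given day. In the El Farol problem with a general capacity this symmetry is absent, and it would be interesting to find the sharp number of bits there.

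\end{document}
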